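# Step sizes beyond the Fejér bound for the split feasibility problem with a strictly pseudo-nonspreading map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed CQ-type iteration for a solvable split feasibility problem given by a nonexpansive map on $H_1$, a bounded linear map $A:H_1\to H_2$ and a $\lambda$-strictly pseudo-nonspreading map on $H_2$. The known step size condition is $\gamma\|A\|^2<1-\lambda$. We prove that if $\dim H_1=d<\infty$, the iteration converges whenever $0<\gamma\|A\|^2\le 1-\lambda+C^{-d}$, where $C$ depends only on $\lambda$ and the relaxation parameter. Periodic orbits of Lipschitz maps show that the best such margin is exponentially small in $d$. If $H_1$ is infinite dimensional, the exact range is $0<\gamma\|A\|^2\le1-\lambda$.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear map. The split feasibility problem of Censor and Elfving [3] asks for a point of one convex set whose image under $A$ lies in another. Censor and Segal [4] took these sets to be the fixed point sets of maps $S$ and $T$, so that the solution set is
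$$\Gamma=\{p\in F(S):Ap\in F(T)\}.$$
Byrne's CQ algorithm [1] then leads to the iteration
$$u_n=x_n+\gamma A^*(T-I)Ax_n,\qquad x_{n+1}=(1-\beta)u_n+\beta Su_n, \tag{1.1}$$
with $\beta\in(0,1)$. For $\lambda$-demicontractive $T$, Moudafi [11] proved weak convergence under demiclosedness assumptions when $\gamma\|A\|^2<1-\lambda$.

Osilike and Isiogugu [13] introduced $\lambda$-strictly pseudo-nonspreading maps, which extend the nonspreading maps of Kohsaka and Takahashi [10]. Ezeora and Bazuaye combined such a map with a semigroup. In that setting $F(S)$ denotes the common fixed point set.

**Theorem 1.1** ([7, Theorem 3.1]). *Let $T$ be Lipschitz and $\lambda$-strictly pseudo-nonspreading. Let $\{S(t)\}$ be a uniformly asymptotically regular, asymptotically nonexpansive semigroup with Lipschitz constants $L(t)$, and let $\Gamma\ne\emptyset$. Suppose that*
$$t_n\to\infty,\qquad \sum_n(L(t_n)^2-1)<\infty. \tag{1.2}$$
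*If $0<\gamma\|A\|^2\sup_nL(t_n)<1-\lambda$, then (1.1), with $S(t_n)$ in place of $S$, converges weakly to a point of $\Gamma$.*

Corollary 3.2 of [7] is the version for one nonexpansive map, with the condition $\gamma\|A\|^2<1-\lambda$.

The bound $1-\lambda$ comes from Fejér monotonicity, which compares an iterate only with a solution. For demicontractive maps it cannot be improved, even on the line. Indeed, $T=-\frac{1+\lambda}{1-\lambda}I$, $A=S=I$ and $\gamma=1-\lambda$ give $x_{n+1}=-x_n$. The pseudo-nonspreading inequality, however, also compares two iterates with each other. This suggests the following question.

*Does that extra information permit longer steps, and if so, how much longer?*

The closest result known to us is due to Suzuki [14] (see also Kohsaka [9, Theorem 4.8]): the Picard iterates of a nonspreading map with a fixed point converge weakly. This is the endpoint $\gamma=1$ in the case $\lambda=0$, $A=S=I$. Cegielski [2] allows longer inner steps for demicontractive maps by also relaxing the composite operator. We know of no result for (1.1) itself, for this class, beyond the endpoint.

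Fix $\lambda$ and $\beta$. Let $\Delta(H_1)$ be the supremum of those $\delta$ such that (1.1) converges weakly to a point of $\Gamma$ whenever $0<\gamma\|A\|^2\le1-\lambda+\delta$. Convergence is required for all $H_2$, $A$ and starting points, all nonexpansive $S$, and all $\lambda$-strictly pseudo-nonspreading $T$ with $\Gamma\neq\emptyset$. We prove that
$$C^{-d}\le\Delta(\mathbb R^d)\le\min\Big\{\frac1{d+1},\,36\cdot2^{-cd}\Big\},\qquad \Delta(H_1)=0\ \text{ if }\dim H_1=\infty, \tag{1.3}$$
where $C=C(\lambda,\beta)$ and $c>0$ is absolute. The lower bound needs no continuity of $T$, and the upper bounds come from Lipschitz maps.

For the semigroups of Theorem 1.1, we reach the endpoint under (1.2). In finite dimension we obtain the margin $C^{-d}$ when $t_n$ grows fast enough.

The main tool is Theorem 3.1, a finite dimensional estimate for the squared steps of a path. It is similar in spirit to the length bounds for self-contracted curves [6], and its central step is a discrete analogue of Korn's inequality. Neither of those results is used.

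## 2 Preliminaries

Throughout, $\lambda\in[0,1)$ and $\kappa=1-\lambda$.

**Definition 2.1.** A map $T:H\to H$ is *$\lambda$-strictly pseudo-nonspreading* if, for all $x,x'\in H$,
$$\|Tx-Tx'\|^2\le\|x-x'\|^2+\lambda\|g-g'\|^2+2\langle g,g'\rangle,$$
where $g=x-Tx$ and $g'=x'-Tx'$. Equivalently,
$$\mathcal N(x,g;x',g'):=2\langle x-x',g-g'\rangle-\kappa\|g-g'\|^2+2\langle g,g'\rangle\ge0. \tag{2.1}$$

Passing to the limit in (2.1) shows that $I-T$ is demiclosed at $0$: if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.

**Definition 2.2.** A strongly continuous semigroup $\{S(t)\}_{t\ge0}$ is *asymptotically nonexpansive* if $S(t)$ is $L(t)$-Lipschitz, where $L\ge1$ is bounded and $L(t)\to1$ as $t\to\infty$. It is *uniformly asymptotically regular* if, for each $s$, $S(s)S(t)-S(t)\to0$ uniformly on bounded sets as $t\to\infty$.

We may always assume that $\|A\|=1$, after replacing $A$, $T$, $\gamma$ by $A/\|A\|$, $T(\|A\|\,\cdot)/\|A\|$, $\gamma\|A\|^2$. We then write $\gamma=\kappa+\delta$ and
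$$g_n=Ax_n-TAx_n,\qquad h_n=\gamma A^*g_n,\qquad \nu_n=\|g_n\|^2-\|A^*g_n\|^2\ge0,$$
so that $u_n=x_n-h_n$.

**Lemma 2.3.** *If $T$ is $\lambda$-strictly pseudo-nonspreading and $Ap\in F(T)$, then*
$$\|u_n-p\|^2\le\|x_n-p\|^2+\tfrac\delta\gamma\|h_n\|^2-\gamma\kappa\nu_n, \tag{2.2}$$
$$\|u_n-u_m\|^2\le\|x_n-x_m\|^2+\tfrac\delta\gamma\|h_n-h_m\|^2+\tfrac2\gamma\langle h_n,h_m\rangle+\gamma(\nu_n+\nu_m). \tag{2.3}$$

*Proof.* Expand the squares and apply (2.1) to the pairs $Ax_n,Ap$ and $Ax_n,Ax_m$. For (2.3), use also $\|A^*\|=1$ and $2\langle(I-AA^*)g_n,g_m\rangle\le\nu_n+\nu_m$, which holds because $I-AA^*\ge0$. ∎

**Definition 2.4.** Fix $a>0$. For a path $x_0,\dots,x_N$ and $n,m<N$, put $s_n=x_{n+1}-x_n$ and
$$E_{nm}=\|x_n-x_m\|^2-\|x_{n+1}-x_{m+1}\|^2+2a\langle s_n,s_m\rangle .$$
The path is a *chain with slack* $b_n\ge0$ if $e_{nm}:=E_{nm}+b_n+b_m\ge0$ for all $n,m<N$.

The quantity $E_{nm}$ is invariant under translations and additive under orthogonal sums of paths. Put
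$$y_n=x_n+\tfrac{1+a}2s_n,\qquad q_n=\|x_n\|^2-\|x_{n+1}\|^2+b_n.$$
Direct expansion gives
$$E_{nm}=a\|s_n\|^2+a\|s_m\|^2-2\langle y_n-y_m,s_n-s_m\rangle, \tag{2.4}$$
$$e_{nm}=q_n+q_m+2\langle y_n,s_m\rangle+2\langle y_m,s_n\rangle, \tag{2.5}$$
$$y_ns_n^{\top}+s_ny_n^{\top}=x_{n+1}x_{n+1}^{\top}-x_nx_n^{\top}+a\,s_ns_n^{\top}. \tag{2.6}$$

The case $a=1$, $b_n=0$ of the next lemma is known; see [14] and [9, Lemma 2.5].

**Lemma 2.5.** *A bounded infinite chain in a Hilbert space with $b_n\to0$ satisfies $s_n\to0$.*

*Proof.* Suppose that $\|s_{n_i}\|\ge\epsilon>0$ with $n_i\to\infty$. After passing to a subsequence, $\|x_{n_i+n}-x_{n_i+m}\|^2\to D(n,m)$ for all $n,m\in\mathbb Z$. The function $D$ is bounded, vanishes on the diagonal, and has $D(0,1)\ge\epsilon^2$.

Let $(XD)(n,m)=D(n-1,m)$ and $(YD)(n,m)=D(n,m-1)$. By polarization, the chain inequality gives $[1+a-aX-aY+(a-1)XY]D\le0$. Multiplying by $1+a$, we get
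$$(1+a-aX)(1+a-aY)D\le XYD.$$
Both factors on the left have positive inverses on bounded functions, given by geometric series. Hence
$$D(n,m)\le\mathbb E\,D(n-G,m-G'),$$
where $G,G'$ are independent and equal $k\ge1$ with probability $a^{k-1}(1+a)^{-k}$.

Thus $D$ is a bounded submartingale along the walk with steps $(-G,-G')$. The difference of its coordinates is an irreducible mean zero random walk on $\mathbb Z$, so it reaches $0$ almost surely. Optional stopping gives $D(0,1)\le0$, a contradiction. ∎

## 3 Main Results

**Theorem 3.1.** *For each $a\ge1$ there is a constant $C_a$ such that every chain in $\mathbb R^d$ satisfies*
$$\sum_{n<N}\|s_n\|^2\le C_a^{\,d}\Big(\operatorname{diam}\{x_0,\dots,x_N\}^2+\sum_{n<N}b_n\Big). \tag{3.1}$$

*Proof.* Let $K_d\in[1,\infty]$ be the least constant that can replace $C_a^d$ in (3.1), so that $K_0=1$. We prove by induction that
$$K_d\le CK',\qquad\text{where } K'=\max_{1\le j\le d}j^6K_{d-j}. \tag{3.2}$$
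Here and below $C$ denotes constants depending only on $a$. Since $j^6\le64^j$, (3.2) implies the theorem.

Write
$$Q[i,j]=\sum_{i\le n<j}\|s_n\|^2,\qquad B[i,j]=\sum_{i\le n<j}b_n,\qquad R[i,j]=\operatorname{diam}\{x_i,\dots,x_j\}.$$
Let $\eta=1/2000$. In Steps 1–5 we assume that $R[0,N]=1$ and $B[0,N]\le\eta$. For $1\le\ell\le N$ put
$$c_\ell=\frac1\ell\sum_{n<\ell}y_n,\qquad V_\ell=\frac1\ell\sum_{n<\ell}\|y_n-c_\ell\|^2.$$
In Steps 1–4 we fix $\ell$, place the origin at $c_\ell$, and sum over indices less than $\ell$. Then $\sum y_n=0$ and $\|x_n\|,\|y_n\|\le C$.

**Step 1. Removing a nearly rigid motion.** Let $P$ be an orthogonal projection of rank $j\ge1$, let $\Omega$ be skew-symmetric on its range, and put $w_n=Ps_n-\Omega Py_n$. We show that if $\sum\|w_n\|\le\Theta$ with $\Theta\ge1$, then
$$Q[0,\ell]\le C\Theta K_{d-j}.$$

By (2.6) and skew-symmetry,
$$a\sum\|Ps_n\|^2=2\sum\langle Py_n,w_n\rangle+\|Px_0\|^2-\|Px_\ell\|^2\le C\Theta.$$
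By (2.4), the quantity $E_{nm}$ of the path $(Px_n)$ equals
$$a\|Ps_n\|^2+a\|Ps_m\|^2-2\langle P(y_n-y_m),w_n-w_m\rangle.$$
Therefore $((I-P)x_n)_{n\le\ell}$ is a chain with slack $b_n+a\|Ps_n\|^2+C\|w_n\|$. It lies in dimension $d-j$, has diameter at most $1$, and has total slack at most $C\Theta$. The assertion follows.

**Step 2. Row sums.** Put $r_n=\frac1\ell\sum_me_{nm}\ge0$. By (2.5),
$$r_n=q_n+\frac1\ell\sum_mq_m+\frac2\ell\langle y_n,x_\ell-x_0\rangle.$$
Telescoping gives $|\sum q_m|\le C$. Hence
$$\sum r_n\le C,\qquad \sum|q_n|\le C. \tag{3.3}$$

**Step 3. If $V_\ell\ge\eta^2$, then $Q[0,\ell]\le CK'$.** Consider the matrices
$$\Sigma=\frac1\ell\sum y_ny_n^{\top},\qquad M=\frac1\ell\sum y_ns_n^{\top},\qquad W=\frac1\ell\sum s_ns_n^{\top},$$
all of norm at most $C$. Put $z_n=\Sigma s_n+My_n$ and $v=\frac1\ell\sum q_my_m$. By (2.5),
$$\frac1\ell\sum_me_{nm}y_m=v+2z_n.$$
Since $e_{nm}\ge0$, we get $\|v+2z_n\|\le Cr_n$. By (3.3), $\|v\|\le C/\ell$, and therefore
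$$\sum\|z_n\|\le C. \tag{3.4}$$

Write $\approx$ for equality up to a matrix of trace norm at most $C/\ell$. Averaging $z_ny_n^{\top}$, $z_ns_n^{\top}$ and (2.6) over $n$ gives
$$\Sigma M^{\top}+M\Sigma\approx0,\qquad \Sigma W+M^2\approx0,\qquad M+M^{\top}\approx aW. \tag{3.5}$$
The first and third relations give $\operatorname{tr}\Sigma W\le C/\ell$. The second then gives $|\operatorname{tr}M^2|\le C/\ell$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}MW=\frac1{\ell^2}\sum_{n,m}\langle y_n,s_m\rangle\langle s_n,s_m\rangle\le(\operatorname{tr}\Sigma W)^{1/2}(\operatorname{tr}W^2)^{1/2}.$$
Since $a\operatorname{tr}W^2\le2\operatorname{tr}MW+C/\ell$, we obtain $\operatorname{tr}W^2\le C/\ell$. Consequently
$$2\operatorname{tr}MM^{\top}=\operatorname{tr}(M+M^{\top})^2-2\operatorname{tr}M^2\le C/\ell.$$
The trace norm of $M^2$ is at most $\operatorname{tr}MM^\top$. Thus $M^2\approx0$, so $\Sigma W\approx0$, and
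$$M\Sigma-\Sigma M=(\Sigma M^{\top}+M\Sigma)-\Sigma(M+M^{\top})\approx0. \tag{3.6}$$

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$, and put $\sigma_{d+1}=0$. Since $\sum_j j(\sigma_j-\sigma_{j+1})=V_\ell\ge\eta^2$, some $j$ satisfies
$$\sigma_j-\sigma_{j+1}\ge\frac{\eta^2}{2j^3}.$$
Let $P$ project onto the span of the first $j$ eigenvectors. In the eigenbasis, the $(i,k)$ entry of $M\Sigma-\Sigma M$ is $(\sigma_k-\sigma_i)M_{ik}$. Comparing Hilbert–Schmidt norms in (3.6) gives
$$\|PM(I-P)\|\le Cj^3/\ell.$$

Let $\Sigma_P$ be the restriction of $\Sigma$ to the range of $P$, so that $\|\Sigma_P^{-1}\|\le Cj^3$. With $\Omega_0=-\Sigma_P^{-1}PMP$ we have
$$Ps_n-\Omega_0Py_n=\Sigma_P^{-1}\big(Pz_n-PM(I-P)y_n\big),$$
$$\Omega_0+\Omega_0^{\top}=-\Sigma_P^{-1}P(M\Sigma+\Sigma M^{\top})P\Sigma_P^{-1}.$$
By (3.5), the last matrix has norm at most $Cj^6/\ell$. In view of (3.4), Step 1 applies with $\Omega=\frac12(\Omega_0-\Omega_0^{\top})$ and $\Theta=Cj^6$.

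**Step 4. There is $\ell_0=\ell_0(a)$ such that $\ell\ge\ell_0$ and $V_\ell<\eta^2$ imply $\|x_\ell-c_\ell\|\le\frac1{12}$.** We have $\sum\|y_n\|\le\eta\ell$. Also $x_{n+1}=(1-\theta)x_n+\theta y_n$ with $\theta=2/(1+a)\le1$. Hence, for large $\ell$,
$$\sum\|x_n\|\le\sum\|y_n\|+\|x_0\|/\theta\le2\eta\ell.$$
So there are indices $i<\ell/3$ and $2\ell/3\le j<\ell$ with $\|x_i\|,\|x_j\|\le8\eta$. Summing (2.5) over $i\le m<j\le n<\ell$ gives
$$0\le(j-i)\big(64\eta^2+\eta-\|x_\ell\|^2\big)+(\ell-j)(64\eta^2+\eta)+2\eta\ell.$$
Since $j-i\ge\ell/3\ge\ell-j$, we get $\|x_\ell\|^2\le128\eta^2+8\eta<1/144$.

**Step 5. There is $n'\in\{1,\dots,N\}$ with $R[n',N]\le\frac13$ and $Q[0,n']\le CK'$.** Let $k$ be the largest index with $R[k,N]>\frac13$, and put $n'=k+1$. Each step has length at most $1$, so it suffices to bound $Q[0,k]$, and we may assume that $k\ge\ell_0$.

If $V_\ell\ge\eta^2$ for some $\ell\in[k,N]$, Step 3 gives the bound.

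Otherwise, Step 4 gives $\|x_\ell-c_\ell\|\le\frac1{12}$ for all $\ell\in[k,N]$. As $R[k,N]>\frac13$, one of these $\ell$ has $\|c_\ell-c_k\|>\frac1{12}$. The values of $q_n$ computed with origins $c_\ell$ and $c_k$ differ by $2\langle s_n,c_\ell-c_k\rangle$. Applying (3.3) to both $\ell$ and $k$ yields
$$\sum_{n<k}|\langle s_n,c_\ell-c_k\rangle|\le C.$$
Now apply Step 1 on $[0,k]$, with $P$ the projection onto $\mathbb R(c_\ell-c_k)$ and $\Omega=0$.

**Step 6. General chains.** We define indices $0=n_0<n_1<\cdots$ until $N$ is reached. Given $n_i<N$, let $m\ge n_i$ be the largest index with
$$B[n_i,m]\le\eta R[n_i,m]^2.$$
If $R[n_i,m]=0$, put $n_{i+1}=n_i+1$. Otherwise rescale the chain on $[n_i,m]$ to have diameter $1$, and let $n_{i+1}$ be the index supplied by Step 5.

Put $\rho_i=R[n_i,n_{i+1}]$. In the second case, $\rho_i\ge\frac23R[n_i,m]$ and $R[n_{i+1},m]\le\frac12\rho_i$. Thus in both cases
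$$Q[n_i,n_{i+1}]\le CK'\rho_i^2,\qquad \rho_{i+1}^2\le\tfrac14\rho_i^2+\eta^{-1}B[n_i,n_{i+2}].$$
In the last inequality, the first term suffices when $n_{i+2}\le m$. The second suffices when $n_{i+2}>m$, by the maximality of $m$. Summation gives
$$\tfrac34\sum_i\rho_i^2\le R[0,N]^2+2\eta^{-1}B[0,N],$$
which proves (3.2). ∎

**Theorem 3.2.** *For $\lambda\in[0,1)$ and $\beta\in(0,1)$ there is a constant $C_0$ with the following property. Let $\dim H_1=d<\infty$ and let $H_2$ be any real Hilbert space. Let $S$ be nonexpansive, let $T$ be $\lambda$-strictly pseudo-nonspreading, and let $\Gamma\ne\emptyset$. If*
$$0<\gamma\|A\|^2\le1-\lambda+C_0^{-d}, \tag{3.7}$$
*then (1.1) converges to a point of $\Gamma$, and $\sum\|Ax_n-TAx_n\|^2<\infty$. The same holds if errors $\varepsilon_n$ with $\sum\|\varepsilon_n\|<\infty$ are added to $x_{n+1}$.*

*Proof.* Normalize $\|A\|=1$ and $\gamma=\kappa+\delta$. Put $v_n=\beta(Su_n-u_n)$ and $w_n=v_n+\varepsilon_n$, so that $s_n=w_n-h_n$. Fix $p\in\Gamma$ and indices $k<N$. Unmarked sums run over $k\le n<N$. Set
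$$Z=\|x_k-p\|^2+\Big(\sum_{n\ge k}\|\varepsilon_n\|\Big)^2,\qquad U=\sum\|h_n\|^2,\qquad\rho=\max_{k\le n\le N}\|x_n-p\|.$$
Assume first that $0\le\delta\le\xi^2$, where $\xi\in(0,1]$ is chosen below. Constants $C$ now depend only on $\lambda$ and $\beta$.

**Step 1. Estimates in terms of $U$.** Since $S$ is nonexpansive,
$$\|u_n+v_n-p\|^2\le\|u_n-p\|^2-\tfrac{1-\beta}\beta\|v_n\|^2.$$
Together with (2.2), this gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\tfrac\delta\gamma\|h_n\|^2-\gamma\kappa\nu_n-\tfrac{1-\beta}\beta\|v_n\|^2+2\rho\|\varepsilon_n\|. \tag{3.8}$$
Summing, and using $2\rho\sum\|\varepsilon_n\|\le\frac12\rho^2+2Z$, we obtain
$$\rho^2+\sum(\nu_n+\|v_n\|^2)\le C(Z+\delta U). \tag{3.9}$$

**Step 2. A bound for $U$.** We have $\|(u_n+v_n)-(u_m+v_m)\|\le\|u_n-u_m\|$ and
$$\langle h_n,h_m\rangle\le\langle s_n,s_m\rangle+\xi(\|h_n\|^2+\|h_m\|^2)+\xi^{-1}(\|w_n\|^2+\|w_m\|^2).$$
Also $|1/\gamma-1/\kappa|\le C\delta$. By (2.3), the path $x_k,\dots,x_N$ is therefore a chain for $a=1/\kappa$, with slack
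$$b_n=C\big(\xi\|h_n\|^2+\xi^{-1}\|w_n\|^2+\nu_n+\rho\|\varepsilon_n\|\big).$$
By (3.9), each of $\rho^2$, $\sum\|w_n\|^2$ and $\sum b_n$ is at most $C(\xi U+Z/\xi)$. Theorem 3.1 yields
$$U\le2\sum\|s_n\|^2+2\sum\|w_n\|^2\le C_1^d(\xi U+Z/\xi)$$
for some $C_1=C_1(\lambda,\beta)\ge1$.

Choose $\xi=\frac12C_1^{-d}$ and $C_0=4C_1^2$, so that $C_0^{-d}\le\xi^2$. Then $U\le Z/\xi^2$ and $\delta U\le Z$. Letting $N\to\infty$ gives
$$\sup_{n\ge k}\|x_n-p\|^2\le CZ,\qquad\sum_{n\ge k}\big(\|g_n\|^2+\|v_n\|^2\big)<\infty. \tag{3.10}$$
If $\delta<0$, then (3.10) follows directly from (3.8).

**Step 3. Convergence.** By (3.10), the sequence has a cluster point $x^*$, and $g_n\to0$ and $v_n\to0$. Continuity of $S$ and demiclosedness of $I-T$ give $x^*\in\Gamma$.

Apply (3.10) with $p=x^*$, and let $k$ run through a subsequence along which $x_k\to x^*$. Then $Z\to0$, so $x_n\to x^*$. ∎

**Remark 3.3.** Fejér monotonicity can fail for every $\delta>0$. On $\mathbb R$, the map $Tx=x-\frac2\kappa\max\{x,0\}$ satisfies (2.1) and fixes $0$. With $A=S=I$, the iteration sends $1$ to $-1-2\delta/\kappa$.

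**Corollary 3.4.** *Let $\{S(t)\}$ be a uniformly asymptotically regular, asymptotically nonexpansive semigroup on $\mathbb R^d$. Let $T$ be $\lambda$-strictly pseudo-nonspreading, let $\Gamma\neq\emptyset$, and assume (3.7). There are numbers $\tau_n$, depending only on the semigroup, such that (1.1) with $S(t_n)$ in place of $S$ converges to a point of $\Gamma$ whenever $t_n\ge\tau_n$ for all $n$.*

*Proof.* Each orbit $S(t)x$ is bounded. By asymptotic regularity, any cluster point $z$ of the orbit as $t\to\infty$ is a common fixed point. Since $\|S(t+s)x-z\|\le L(s)\|S(t)x-z\|$, the orbit converges.

The limit map $\Pi$ is a nonexpansive retraction onto the common fixed point set. By equicontinuity, $S(t)\to\Pi$ uniformly on bounded sets. Choose $\tau_n$ so that $\|S(t)x-\Pi x\|\le2^{-n}$ for $t\ge\tau_n$ and $\|x\|\le n^n$.

By (2.1), $\|g_n\|\le2\|Ax_n-Ap\|/\kappa$ for $p\in\Gamma$. Thus $\|u_n\|$ grows at most geometrically, and eventually $\|u_n\|\le n^n$. Theorem 3.2 applies with $S=\Pi$ and $\varepsilon_n=\beta(S(t_n)u_n-\Pi u_n)$. ∎

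**Corollary 3.5.** *There is an absolute constant $C$ such that every nonspreading map $T$ on $\mathbb R^d$ (the case $\lambda=0$) with a fixed point $p$ satisfies*
$$\sum_{n\ge0}\|T^{n+1}x-T^nx\|^2\le C^d\|x-p\|^2.$$

*Proof.* The orbit is a chain with $a=1$ and zero slack, and its diameter is at most $2\|x-p\|$. ∎

In arbitrary dimension the endpoint is still admissible.

**Theorem 3.6.** *Let $H_1,H_2$ be any real Hilbert spaces, let $T$ be $\lambda$-strictly pseudo-nonspreading, and let $\Gamma\ne\emptyset$. If $0<\gamma\|A\|^2\le1-\lambda$, then (1.1) converges weakly to a point of $\Gamma$ in each of the following cases:*

*(A) $S$ is nonexpansive;*

*(B) $S$ is replaced by $S(t_n)$, where the semigroup is as in Theorem 1.1 and (1.2) holds.*

*Proof.* Normalize $\|A\|=1$ and put $v_n=x_{n+1}-u_n$. Let $L_n=1$ in case (A) and $L_n=L(t_n)$ in case (B). For $p\in\Gamma$,
$$\|x_{n+1}-p\|^2\le L_n^2\|u_n-p\|^2-\tfrac{1-\beta}\beta\|v_n\|^2.$$
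Since $\delta\le0$ and $\sum(L_n^2-1)<\infty$, (2.2) shows that $\lim\|x_n-p\|$ exists. It also shows that $v_n$, $\nu_n$ and $\delta\|h_n\|^2$ tend to $0$.

If $\delta=0$, then (2.3) and boundedness make $(x_n)$ a chain for $a=1/\kappa$, with slack $O(\|v_n\|+\nu_n)$. Lemma 2.5 gives $s_n\to0$. Thus $h_n\to0$ for every $\delta\le0$, and so $g_n\to0$.

In case (A), $u_n-Su_n\to0$. In case (B), for each $t>0$,
$$\|u_n-S(t)u_n\|\le(1+L(t))\|u_n-S(t_n)u_n\|+\|S(t)S(t_n)u_n-S(t_n)u_n\|\to0.$$
For an asymptotically nonexpansive map $V$ on a Hilbert space, $I-V$ is demiclosed at $0$ [5]. This applies to $S$ and to each $S(t)$ with $t>0$. Hence all weak cluster points of $(x_n)$ lie in $\Gamma$, and Opial's lemma [12] gives weak convergence. ∎

## 4 Sharpness and Examples

We first construct closed paths that are compatible with (2.1). The following lemma then turns them into orbits.

**Lemma 4.1.** *Let $x_1,\dots,x_N\in\mathbb R^d$ be distinct and let $g_1,\dots,g_N\in\mathbb R^d$ be nonzero, with $\mathcal N(x_i,g_i;x_j,g_j)>0$ for $i\ne j$. Then there is a Lipschitz $\lambda$-strictly pseudo-nonspreading map $T$ on $\mathbb R^d$ with $F(T)\ne\emptyset$ and $x_i-Tx_i=g_i$ for all $i$.*

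*Proof.* With $\mu=\kappa+1$,
$$\mu\,\mathcal N(x,g;x',g')=\|x-x'\|^2-\|(x-\mu g)-(x'-\mu g')\|^2+\mu\|g\|^2+\mu\|g'\|^2.$$
Let $\mathbf e_i$ be the standard basis vectors of $\mathbb R^N$. For small $\epsilon>0$, this identity shows that the assignment
$$\big(x_i,\ \sqrt{\mu(\|g_i\|^2-\epsilon)}\,\mathbf e_i\big)\mapsto x_i-\mu g_i$$
is nonexpansive. By Kirszbraun's theorem [8], it extends to a nonexpansive map $\Psi:\mathbb R^{d+N}\to\mathbb R^d$. Composing with the projection onto a large ball, we may take $\Psi$ bounded.

Put $G_0x=(x-\Psi(x,0))/\mu$. By Brouwer's theorem, $G_0$ has a zero $p$. For all $x,x'$,
$$\mathcal N(x,G_0x;x',G_0x')\ge0,\qquad\mathcal N(x_i,g_i;x',G_0x')\ge\epsilon+\|G_0x'\|^2.$$
Moving $x_i$ by at most $r$ changes $\mathcal N(x_i,g_i;x',G_0x')$ by at most $2r\|g_i\|+r^2+\|G_0x'\|^2$. So for small $r$, the balls $B(x_i,r)$ are disjoint and $\mathcal N\ge0$ on all pairs from
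$$\operatorname{graph}G_0\ \cup\ \bigcup_iB(x_i,r)\times\{g_i\}.$$

The function $\mathcal N$ is concave in $g$ and in $g'$ separately. Hence the Lipschitz map
$$Gx=G_0x+\sum_i\big(1-\|x-x_i\|/r\big)_+\,(g_i-G_0x)$$
satisfies $\mathcal N(x,Gx;x',Gx')\ge0$, and $Gx_i=g_i$. The point $p$ lies in none of the balls, because $\mathcal N(p,g_i;p,0)=-\kappa\|g_i\|^2<0$. Take $T=I-G$. ∎

We shall use slowly varying circles in $\mathbb C=\mathbb R^2$. Let
$$x_n=\omega^{-1}\alpha_ne^{i\omega n},\qquad\alpha_{n+1}=\alpha_n-\omega^2\zeta_n, \tag{4.1}$$
where $\alpha_n,\zeta_n$ are real and remain bounded as $\omega\to0$. Then $s_n=i\alpha_ne^{i\omega n}+O(\omega)$. With $\phi=\omega(n-m)$, the law of cosines gives, uniformly in $n$ and $m$,
$$E_{nm}=2a\alpha_n\alpha_m\cos\phi+2\zeta_n(\alpha_n-\alpha_m\cos\phi)+2\zeta_m(\alpha_m-\alpha_n\cos\phi)+O(\omega). \tag{4.2}$$

Call a path $x_0,\dots,x_N$ a *loop* if $x_0=x_1=x_N=0$ and $E_{nm}\ge-1$ for all $n,m$. Its *energy* is $\frac1N\sum\|s_n\|^2$.

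**Lemma 4.2.** *Let $a>0$ and $J=200^2-1$. If $\mathbb R^d$ contains a loop of energy $K$, then $\mathbb R^{d+2J}$ contains a loop of energy at least $2K$.*

*Proof.* We run the given loop during a short part of each period of a slow rotation. The rotation is adjusted to supply the slack that the loop needs there.

**Step 1. Kernels.** Let
$$\Phi_r(u)=\Big(\frac{\sin(ru/2)}{r\sin(u/2)}\Big)^2=\sum_{|j|<r}\frac1r\Big(1-\frac{|j|}r\Big)e^{iju}$$
be the normalized Fejér kernel. Put $\ell=200$, $\theta=1/(7\ell)$ and
$$h(u)=\Phi_\ell(u)(2-\cos\ell u).$$
Then $h\ge0$ and $h(0)=1$, and $h$ has mean $2/\ell$ and degree less than $2\ell$. For $|u|\le1/\ell$,
$$h(u)\ge(1-\ell^2u^2/12)(1+\ell^2u^2/3)\ge1.$$

Put
$$h_0=(1+\sigma)\Phi_{\ell^2}-\sigma,\qquad k=\theta h+(1-\theta)h_0,$$
where $\sigma$ is chosen so that $k$ has mean zero. Explicitly,
$$\sigma=\frac1{\ell^2-1}\Big(1+\frac2{7(1-\theta)}\Big)\le\frac2{\ell^2}.$$
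The Fourier coefficients of $\theta h$ have modulus at most $2/(7\ell^2)$ and vanish for $|j|\ge2\ell$. For $1\le |j|<2\ell$, those of $(1-\theta)h_0$ exceed $1/(2\ell^2)$. Hence
$$k(u)=a\sum_{j=1}^J\alpha_j^2\cos ju\quad\text{with all }\alpha_j>0,\qquad k(0)=1,\qquad k\ge-\sigma.$$

**Step 2. A periodic path.** Let $N$ be large, with $\theta N$ a multiple of the length of the given loop. Define an $N$-periodic path $z_n$ in $\mathbb R^d$ as follows. It repeats the loop during the *active* steps $0\le n<\theta N$, and it rests at $0$ for the remainder of the period.

Put $q_n=\|z_n\|^2-\|z_{n+1}\|^2$. These numbers sum to zero over a period. If one of the steps $n,m$ rests at $0$, the quantity $E_{nm}$ of $z$ equals $q_n+q_m$. In particular, comparison with the first step of the loop gives $q_n\ge-1$.

Let $f_n=(1+q_n)h-q_n$ for active $n$, and let $f_n=h_0$ otherwise. Then:

- $f_n(0)=1$ and $f_n\ge-q_n-\sigma$ for all $n$;
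- $f_n\ge1$ on $[-1/\ell,1/\ell]$ for active $n$;
- the average of the $f_n$ over a period is $k$.

We may therefore write
$$f_n(u)=k(u)+\sum_{j=1}^J2\alpha_j\zeta_{j,n}(1-\cos ju),$$
where the $\zeta_{j,n}$ are bounded independently of $N$ and sum to zero over a period.

For each $j$, take the circle (4.1) with $\omega=2\pi j/N$, initial amplitude $\alpha_j$ and rates $\zeta_{j,n}$. It is $N$-periodic, and its amplitude is $\alpha_j+O(1/N)$. Form the orthogonal sum of these $J$ circles and $z$, and run it for $3N^3$ steps. Call this the *middle part*.

**Step 3. Starting and stopping.** Before and after the middle part, add $N^3$ steps during which $z=0$ and the circles have amplitudes $\tau_n\alpha_j$. Here $\tau_n$ moves linearly from $0$ to $1$ before the middle part, and from $1$ to $0$ after it. Finally, prefix one step at rest at $0$. On all these added steps, the rates in (4.1) are $O(1/N)$.

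Let $u=2\pi(n-m)/N$, and let $\bar f_n$ be the mean of the function $f_n$. By (4.2), the following hold for the whole path, up to errors $O(1/N)$.

- If $n$ and $m$ are both active, then $|u|\le1/\ell$ modulo $2\pi$, so $E_{nm}\ge f_n(u)+f_m(u)-1\ge1$.
- For other pairs in the middle part, $E_{nm}=f_n(u)+f_m(u)+q_n+q_m\ge-2\sigma$.
- If only $n$ is in the middle part, $E_{nm}=\tau_m(k(u)+f_n(u))+(1-\tau_m)\bar f_n+q_n\ge-2\sigma$.
- If neither is in the middle part, $E_{nm}=2\tau_n\tau_mk(u)\ge-2\sigma$.

For large $N$ we thus have $E_{nm}\ge-3\sigma$ for all pairs, and the mean squared step is at least $\theta K/2$. Dividing the path by $\sqrt{3\sigma}$ gives a loop of energy at least
$$\frac{\theta K}{6\sigma}\ge\frac{\ell K}{84}\ge2K.\qquad∎$$

**Theorem 4.3.** *Let $\dim H\ge d\ge1$ and $\gamma=1-\lambda+\delta$, where*
$$\delta>\frac1{d+1}\qquad\text{or}\qquad\delta\ge36\cdot2^{-d/80000}.$$
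*Then there is a Lipschitz $\lambda$-strictly pseudo-nonspreading map $T$ on $H$, with $F(T)\neq\emptyset$, for which (1.1) with $A=S=I$ has a nonconstant periodic orbit.*

*Proof.* It suffices to work in dimension at most $d$, since $T$ can be extended by the identity on the orthogonal complement.

If $\delta\ge\frac12$, take $T=(1-2/\gamma)I$. Then $\mathcal N=\delta\|g-g'\|^2+2\langle g,g'\rangle\ge0$ and $x_{n+1}=-x_n$.

Now let $\delta<\frac12$ and put $a=(1-\delta)/\gamma$. For any path, with $g_n=-s_n/\gamma$,
$$\gamma\,\mathcal N(x_n,g_n;x_m,g_m)=E_{nm}+\tfrac\delta\gamma\big(\|s_n\|^2+\|s_m\|^2\big). \tag{4.3}$$
It suffices to find a closed path with at least two steps for which (4.3) is positive whenever $n\ne m$. A small perturbation then makes its vertices distinct, and Lemma 4.1 applies.

*Case 1: $\delta>1/(d+1)$.* Let $s_0,\dots,s_d$ be unit vectors in $\mathbb R^d$ with pairwise inner products $-1/d$. They sum to zero, so the path with these steps is closed. The distance $\|x_n-x_m\|$ depends only on $|n-m|$. Thus for $n\ne m$, (4.3) equals
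$$\frac2\gamma\Big(\delta-\frac{1-\delta}d\Big)>0.$$

*Case 2: $\delta\ge36\cdot2^{-d/80000}$.* The real path $0,\,0,\,(1+2a)^{-1/2},\,0$ is a loop. Since $\gamma(1+2a)\le3$, its energy is at least $2\gamma/9$. Apply Lemma 4.2
$$i=\Big\lfloor\frac{d-3}{2J}\Big\rfloor\ge\frac d{80000}-2$$
times. This gives a loop in dimension at most $d-2$. Since $2^i\delta\ge9$, its energy $K$ satisfies $\delta K\ge2\gamma$.

Repeat this loop for $N$ steps, where $N$ is a large multiple of its length. Let $\chi_n$ be its $n$th squared step divided by $K$, so that the $\chi_n$ have average $1$. Add one orthogonal circle (4.1) with
$$\omega=\frac{2\pi}N,\qquad\alpha_0=a^{-1/2},\qquad\zeta_n=\frac{1-\chi_n}{2\alpha_0}.$$
The circle closes up after $N$ steps. By (4.2), it contributes
$$2-(\chi_n+\chi_m)(1-\cos\phi)+O(1/N)$$
to $E_{nm}$. The combined path therefore satisfies
$$E_{nm}\ge1-2\chi_n-2\chi_m-O(1/N),\qquad\tfrac\delta\gamma\|s_n\|^2\ge2\chi_n.$$
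Hence (4.3) is positive for large $N$. ∎

Theorems 3.2, 3.6 and 4.3 together prove (1.3). The examples also apply to the semigroup iteration, by taking $S(t)=I$.

**Conclusion.** For strictly pseudo-nonspreading maps, the step size bound $(1-\lambda)/\|A\|^2$ in (1.1) is always admissible. It can be exceeded uniformly over the class exactly when $H_1$ is finite dimensional, and the margin in dimension $d$ is $e^{-\Theta(d)}$. We have not determined the exact exponential rate. We also do not know whether the growth condition on $t_n$ in Corollary 3.4 can be weakened to (1.2).
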